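# THE EUCLIDEAN CONTINUOUS $p$-CENTER PROBLEM IN A SIMPLE POLYGON IS NEXP-HARD FOR BINARY $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether $p$ unit disks can cover a simple polygon is shown to be NEXP-hard when $p$ and the coordinates are written in binary, even if the number of vertices is bounded by an absolute constant. The version with a tolerance of $p^{-C}$ in the radius, for a suitable constant $C$, is NEXP-complete. Hence the planar continuous $p$-center problem is unconditionally outside NP and, unlike the problem on a tree, has no algorithm whose number of arithmetic operations is uniform in $p$. The proof rests on a sharp and stable covering inequality for an explicit family of planar sets.

**Key words.** location, $p$-centers, disk covering, hexagonal lattice, NEXP-hardness

## 1. Introduction

Let $P$ be a closed polygonal region in the plane with $n$ rational vertices. In the *continuous* $p$-center problem every point of $P$ is a demand point, and one asks for the *$p$-radius*

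$$r_p(P)=\min_{y_1,\dots,y_p\in\mathbb R^2}\ \max_{x\in P}\ \min_{1\le j\le p}|x-y_j|,$$

where distances are Euclidean. This is the $p$-center problem in an area of Suzuki and Drezner [17]. The inequality $r_p(P)\le1$ says that $p$ unit disks, which may protrude from $P$, suffice to cover it.

With continuous demand, $p$ can be far larger than the description of the region. Megiddo and Tamir [13] showed that this costs nothing on a tree. Their algorithm takes $O(n\log^3n)$ operations whatever the value of $p$, and Cole [4] later removed one logarithm. They also proved NP-hardness on general graphs. Even there an optimal solution is described by three numbers per edge, since the centers between the first and the last on an edge can be spaced evenly.

It is natural to expect something similar in the plane. The hexagonal lattice is asymptotically optimal [10], so one might hope to describe an optimal cover by a few pieces of lattice and some adjustments at the boundary. We show that no efficiently checkable short description exists.

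**THEOREM 1.** *There are constants $n_0$ and $C$ for which the following promise problem is NEXP-complete under polynomial-time many-one reductions. Given a simple polygon $P$ with at most $n_0$ rational vertices and an integer $p$, all in binary, distinguish $r_p(P)\le1$ from $r_p(P)>1+p^{-C}$. The hardness persists if the centers must lie in $P$.*

**COROLLARY.** *Consider the question "$r_p(P)\le1$?" for simple polygons, with binary input.*

(a) *It is not in NP.*

(b) *It cannot be answered by a number of rational arithmetic operations, comparisons and floor operations that is bounded by a function of $n$.*

(c) *Unless EXP = NEXP, it cannot be answered in time polynomial in $p$ and the input length, even for $n\le n_0$.*

Part (a) holds because NP $\ne$ NEXP [16]. Part (b) follows, since a bounded number of such operations takes polynomial time. Part (c) holds because $p$ is at most exponential in the input length.

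TABLE 1. *Hardness of center and covering problems.*

| | Reference | Demand set | Result |
|---|---|---|---|
| (1) | Megiddo & Tamir [13] | all points of a graph | NP-hard |
| (2) | Fowler, Paterson & Tanimoto [8]; Megiddo & Supowit [12] | $n$ points in the plane | NP-hard |
| (3) | Feder & Greene [6] | $n$ points in the plane | NP-hard within a factor 1.82 |
| (4) | Vigan [18] | polygon with holes, geodesic disks | NP-hard |
| (5) | Abrahamsen & Stade [1] | simple polygon, pieces fitting in a unit square | NP-hard |
| (6) | This paper | simple polygon, $n\le n_0$, Euclidean disks, binary $p$ | NEXP-hard |

The earlier reductions in Table 1 spend a separate part of the instance on each gadget, so they say nothing about bounded $n$. The same is true of the recent conditional lower bounds for point sets [2]. For simple polygons, even the NP-hardness of covering by unit balls is reported as open in [3]. For fixed regions, exact values are known mostly for small $p$ [5]. Even for an equilateral triangle, the best known covers are in general only conjectured to be optimal [14].

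This last fact is the main obstacle. A reduction needs regions of bounded complexity whose optimal covers are known exactly for arbitrarily large $p$. For packings, Oler's inequality [15] supplies such regions. For covers we obtain them in §2, by surrounding a triangle with nine segments. The argument adds boundary terms to the classical method of bounding Voronoi cells and applying Euler's formula [7].

In §3 we use the fact that the lines of the hexagonal cover can slide at no first-order cost. A thin slit in the polygon then tests exponentially many pairs of sliding lines at once. Rows that carry signals across each other appear, for squares, in [1]. The hardness of periodically specified constraints is studied in [11], and the idea of keeping the rules fixed and encoding the input in a length is taken from Gottesman and Irani [9].

Our polygons have very thin features. We make no claim about convex polygons or constant-factor approximation, and we do not know whether the exact question belongs to NEXP.

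## 2. The fenced triangle

### 2.1. An overview

Throughout, $N$ is a sufficiently large integer and $M=N-2$. Put

$$f_+=(1/\sqrt3,\,1),\qquad f_-=(1/\sqrt3,\,-1),\qquad f_0=f_++f_-,\qquad v(i,j)=\tfrac32(if_-+jf_+).$$

The points $v(i,j)$ form a lattice of equilateral triangles with side $\sqrt3$ and circumradius 1. Those with $0\le i\le j\le N$ are called *nodes*, and their convex hull is a triangle $\Delta^+$. The $M(M+1)/2$ nodes with $0<i<j<N$ are *inner* nodes, and the others are *rim* nodes. Moving each side of $\Delta^+$ inward by 1 gives a triangle $\Delta$ of side $M\sqrt3$. The unit disks about the inner nodes cover $\Delta$, and each side of $\Delta$ has $M$ inner nodes at distance $1/2$ from it.

Let $t=\sqrt{13}/4$ and

$$s_0=t-\tfrac12\approx0.40139,\qquad s_1=2t-1\approx0.80278,\qquad s_2=2t\approx1.80278 .$$

Each side of $\Delta$ has three *fences* $F_0,F_1,F_2$. The fence $F_m$ is the side translated perpendicularly outward by $s_m$ and shortened at each end, by $\sqrt3/4$ if $m=0$ and by $\sqrt3/2$ otherwise. A side together with its fences is a *zone*. Let $X$ be the union of $\Delta$ and the nine fences, and let

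$$p=\tfrac12M(M+1)+3(M-1).$$

Opposite the points that divide a side into $M$ equal parts, and at distance $2t-\frac12$ outside it, place $M-1$ points called *guards*. Their unit disks cover $F_1$ and $F_2$. On $F_0$ their chords, of length $\sqrt3/2$, alternate with equal chords of the disks about inner nodes. Thus $p$ unit disks cover $X$. We show that this cover is optimal and stable.

**THEOREM 2.** *Let $N$ be sufficiently large and $0\le\omega\le N^{-40}$. If at most $p$ disks of radius $1+\omega$ cover $X$, then there are exactly $p$ of them. One center lies within $O(N^4\omega^{1/8})$ of each inner node, and all other centers are farther than $5/4$ from $\Delta$.*

We shall give each disk a value, so that the values add up to at least $pA$ and none exceeds $A$. Here $A=3\sqrt3/2$ is the area of a regular hexagon of circumradius 1. We take $\omega=0$ until §2.4.

### 2.2. The value of a disk

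Let $\kappa=\sqrt3/4-\pi/12\approx0.17121$. Then $A=\pi/2+6\kappa$, and the tangent at $\theta=\pi/3$ gives

$$\tfrac12\sin\theta\le\kappa+\theta/4\qquad(\theta\ge0).\tag{1}$$

We use the weights

$$\lambda_0=\frac3{4\sqrt{13}-2}\approx0.24150,\quad \lambda_1=\frac38-\frac{\lambda_0}2\approx0.25425,\quad \lambda_2=\frac98,\quad c=\frac14-\frac{\lambda_0}2\approx0.12925 .$$

Consider a cover of $X$ by distinct unit disks. A disk *owns* the points of $X$ in the closed Voronoi region of its center, and it contains all these points. Let $\varphi$ be the length of fence that it owns, where length on $F_m$ has weight $\lambda_m$.

If the part of $\Delta$ owned by the disk has empty interior, the disk is *idle* and its value is $\varphi$. Otherwise that part is a convex polygon, called the *cell* of the disk. Suppose the cell has $k$ edges, of which $b$ lie on $\partial\Delta$ and have total length $\ell$. The value is then

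$$\operatorname{area}(\text{cell})+c\ell+\varphi-\kappa(k+b-6).\tag{2}$$

The last terms of (2) have a nonnegative sum. Indeed, let there be $p'$ cells, with $n_1$ vertices inside $\Delta$ and $n_2$ vertices in the relative interiors of its sides. Summing angles gives $\sum k-2p'=2n_1+n_2+1$. Also $\sum k\ge3n_1+2n_2+3$ and $\sum b=n_2+3$. These imply $\sum(k+b)\le6p'$.

The total value is therefore at least

$$\frac{AM^2}2+3\sqrt3\Big[cM+\frac{\lambda_0}2(2M-1)+(\lambda_1+\lambda_2)(M-1)\Big]=pA.\tag{3}$$

The *depth* $h$ of a center with respect to a side is its signed distance from the line of that side, positive toward $\Delta$. Let $\chi(h)=2\sqrt{1-h^2}$ for $|h|\le1$, and $\chi(h)=0$ otherwise. Define

$$V(h)=\sum_{m=0}^2\lambda_m\chi(h+s_m),\qquad g(h)=h\sqrt{1-h^2}-\tfrac12\arccos h,\qquad G=g+c\chi+V .$$

The fences of one side contribute at most $V(h)$ to $\varphi$. The following estimates are proved in Appendix A. Here and below $\tau\ge0$ is sufficiently small.

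**ASSERTION 1.**

(a) *$V(h)\le A$ for all $h$, and $V(h)\ge A-\tau$ implies $h=\frac12-2t+O(\sqrt\tau)$.*

(b) *On $[0,1]$ we have $G(h)\le2\kappa$, and $G(h)\ge2\kappa-\tau$ implies $h=\frac12+O(\sqrt\tau)$.*

(c) *$g\le-\pi/4$ on $[-1,0]$, and $G<0.27$ on $[1-s_2,0]$.*

(d) *$V(-1+d)\le2.2271-2.56d$ for $0\le d\le2-s_2$.*

### 2.3. Bounding the value

**ASSERTION 2.** *Every disk has value at most $A$. A disk of value at least $A-\tau$ is of one of two kinds.*

(i) *It is idle, it meets only one zone, and its depth there is $\frac12-2t+O(\sqrt\tau)$.*

(ii) *Its center is interior to $\Delta$. Each edge of its cell on $\partial\Delta$ has length $\sqrt3+O(\sqrt\tau)$, and the corresponding depth is $\frac12+O(\sqrt\tau)$.*

*Proof.* No disk meets three zones. We start with two observations.

*Disks meeting two zones.* Such a disk has $\varphi<0.68$. To see this, put the common corner at the origin and the first side on the positive $x$-axis, with $\Delta$ above it. A fence point $(x,-s)$ is at distance $(\sqrt3x+s)/2$ from the line of the second side, and the second zone lies on or beyond that line. Its distance from the bisector of the corner is $(x+\sqrt3s)/2$.

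The disk has diameter 2. By the first formula it contains at most 1.65 of a fence $F_0$ and at most 0.98 of a fence $F_1$. By the second it cannot meet both fences $F_1$, and if it meets both fences $F_0$ then it contains at most $4-2\sqrt3s_0-\sqrt3/2<1.75$ of them together.

It contains no positive length of $F_2$. For $x\ge1.3$ the first formula excludes the point $(x,-s_2)$. For smaller $x$, the nearest point of the second side is the corner, at distance $\sqrt{x^2+13/4}$, and this exceeds 2 when $x>\sqrt3/2$. The fences of the second side have ordinates above $1/2$, so they are also too far. Hence $\varphi\le1.75\lambda_0+0.98\lambda_1<0.68$.

*Enlarging a cell.* Choose some edges of a cell on $\partial\Delta$, and let $\Omega$ be the intersection of the disk with the corresponding inner half-planes. Move the endpoints of the chosen edges to the endpoints of the straight sides of $\Omega$. The area of a convex hull is a convex function of each of its points. So the other vertices can be moved, one at a time, to extreme points of $\Omega$ without loss of area.

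The resulting polygon has at most $k$ edges, namely the straight sides of $\Omega$ and some chords of the circle. We compute its area as a sum of signed triangles with apex at the center of the disk. Their central angles add up to $2\pi$, and (1) applies to each chord.

*Case 1: the disk is idle.* If it meets two zones, its value is below 0.68. Otherwise Assertion 1(a) gives both claims.

*Case 2: the disk has a cell, and its center is not interior to $\Delta$.* The Voronoi region is convex, so the cell has an edge on a side with depth $h\in[-1,0]$. Enlarging with this edge alone gives area at most $\pi/2+(k-1)\kappa+g(h)$. The value is thus at most

$$A-2\kappa+\big[g(h)+c\ell-\kappa(b-1)+\varphi\big].$$

If the disk meets two zones, the bracket is at most $-\pi/4+(4c-\kappa)+0.68<0.25$. If it meets one zone and $h\ge1-s_2$, the bracket is at most $G(h)<0.27$. Both bounds are below $2\kappa\approx0.34243$.

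There remains the case of one zone and $h=-1+d$ with $d\le2-s_2<0.198$. The cell lies in a circular cap of height $d$. Hence $\ell\le2\sqrt{2d}$, and the area is at most $\frac43\sqrt2\,d^{3/2}\le0.84d$. Since $k\ge3$ and $b=1$, formula (2) and Assertion 1(d) bound the value by

$$2\kappa+2.2271+0.366\sqrt d-1.72d<2.59<A .$$

So in Case 2 the value is always below $A$ by a positive constant.

*Case 3: the center is interior to $\Delta$.* If the disk owns a positive length of fence, then by convexity its cell has an edge on the side to which that fence belongs. Enlarge using all $b$ boundary edges.

Consider one of them, of length $\ell'$ and depth $h>0$, and put $w=\sqrt{1-h^2}$. The corresponding straight side of $\Omega$ contains the foot of the perpendicular from the center. It extends a distance $w$ in one direction and $x\le w$ in the other, and $x<w$ only if it ends at a corner of $\Delta$. Put

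$$\psi(\xi)=(h/2+c)\xi-\tfrac14\arctan(\xi/h),\qquad \Phi=\psi(w)+\psi(x)+\varphi'-c(w+x-\ell'),$$

where $\varphi'$ is the part of $\varphi$ belonging to this side. By (1), the value of the disk is at most $A+\sum(\Phi-2\kappa)$, summed over the $b$ edges. Note that $2\psi(w)=g(h)+c\chi(h)$.

The function $\psi$ is convex on $[0,\infty)$, and $\psi(0)=0$. It is increasing for $\xi\ge1/2$, because there

$$\frac h{4(h^2+\xi^2)}\le\min(h,\tfrac14)\le\frac h2+\frac18<\frac h2+c .$$

Suppose that $\psi(x)>\psi(w)$. Then $x<1/2$, and $\psi(w)<\psi(x)\le0$. The foot is within $1/2$ of a corner, where the fences have been shortened, so

$$\Phi\le\varphi'\le\lambda_0\Big(\tfrac12+\sqrt{1-s_0^2}-\tfrac{\sqrt3}4\Big)+\lambda_1\Big(\tfrac12+\sqrt{1-s_1^2}-\tfrac{\sqrt3}2\Big)<0.3<2\kappa .$$

Otherwise,

$$\Phi\le G(h)-\big(\psi(w)-\psi(x)\big)-c(w+x-\ell')\le2\kappa .$$

This proves that the value is at most $A$.

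If the value is at least $A-\tau$, then every $\Phi$ is at least $2\kappa-\tau$. Hence $h=\frac12+O(\sqrt\tau)$ and $\ell'=w+x-O(\tau)$. For such $h$ we have $\psi(w)>0.06$, and convexity gives $\psi(w)-\psi(x)\ge0.06(w-x)$. So $x=w-O(\tau)$, and (ii) follows. ∎

### 2.4. Stability

We need two elementary facts, both of which are used again in §3.

**(T)** A triangle in a disk of radius $R\in[\frac12,2]$ has area at most $AR^2/2$. If its area is at least $AR^2/2-\tau$, then its sides are $\sqrt3R+O(\sqrt\tau)$.

For the second statement, write the area in polar coordinates as $\frac12\sum R_mR_{m+1}\sin\theta_m$, and use the strong concavity of the sine near $2\pi/3$.

**(P)** Suppose the nodes are displaced so that one lattice edge stays fixed, and every lattice triangle in $\Delta^+$ keeps its orientation and has sides $\sqrt3+O(\tau)$. Then every displacement is $O(N^2\tau)$.

Indeed, each edge is reached from the fixed one through $O(N)$ triangles, so its vector changes by $O(N\tau)$. Each node is then reached along $O(N)$ edges.

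*Proof of Theorem 2.* Scale by $1/(1+\omega)$, so that the disks have radius 1. The total (3) changes by $O(N^2\omega)$. The distances $s_m$ and the amounts trimmed from the fences change by $O(\omega)$. Each estimate of a fence length in §2.3 therefore changes by $O(\sqrt\omega)$, and the other estimates are unaffected. Thus every value is at most $A+O(\sqrt\omega)$. It follows that there are exactly $p$ disks, and that all of them satisfy (i) or (ii) with $\tau=O(N^2\sqrt\omega)$. Now undo the scaling.

Only idle disks reach the fences $F_2$, and each covers at most $\sqrt3+O(\sqrt\tau)$ of them. Since $N\sqrt\tau=o(1)$, at least $3(M-1)$ disks are idle. Their centers are farther than $5/4$ from $\Delta$. The number $p'$ of other disks is at most $M(M+1)/2$.

By (ii), each side of $\Delta$ is divided among exactly $M$ cells. Each of these edges nearly fills the chord of its disk. So the $M$ centers lie within $\eta=O(N\sqrt\tau)$ of the $M$ inner nodes next to that side.

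Keep the $p'$ centers in $\Delta$, and add all points of the infinite lattice other than the inner nodes. Every point of the plane is within $1+O(\eta)$ of this set. Therefore all its Delaunay triangles have circumradius at most $1+O(\eta)$. Each lattice edge on $\partial\Delta^+$ is a Delaunay edge, since the disk having it as diameter contains no other point of the set. Thus $\Delta^+$ is divided into $2p'+3N-2\le N^2$ such triangles.

The area of $\Delta^+$ is $N^2A/2$, and $N^2\eta=o(1)$. By (T), there are exactly $N^2$ triangles, and their sides are $\sqrt3+O(N\sqrt\eta)$. Six triangles then meet at each interior vertex, three at each vertex on a side, and one at each corner. So the triangulation is combinatorially the lattice triangulation. By (P), each center is within $O(N^3\sqrt\eta)=O(N^4\omega^{1/8})$ of its node. ∎

## 3. NEXP-hardness of the continuous $p$-center problem

### 3.1. An overview

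A *difference system* consists of an integer $N$ and a list of *rules* $(I,k,S)$. In a rule, $I$ is an interval of integers given by its endpoints, $k\ge1$ is an integer, and $S$ is a finite set of integers. All numbers are in binary. A *solution* is an integer sequence $a(0),\dots,a(N)$ such that, for every rule,

$$a(i)-a(i+k)\in S\qquad\text{for all }i\in I.$$

The following is proved in Appendix B.

**ASSERTION 3.** *There is a constant $B$ such that solvability is NEXP-hard for difference systems with the following properties. The number of rules is bounded by a constant, and every $S$ lies in $[-2B,2B]$. All indices $i$ and $i+k$ lie in $[3,N/2-1]$. Any two intervals $I$ are equal or disjoint, and no two rules share both $I$ and $k$. If a solution exists, then one exists with $|a|\le B$.*

We may increase $N$ freely. Put

$$\gamma=N^{-41},\qquad\varepsilon=N^{-D},\qquad\delta=\varepsilon/2,$$

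where $D>41$ is a constant to be chosen. The notation $O^*(\cdot)$ hides a power of $N$ whose exponent does not depend on $D$.

A solution will slide the lattice lines by amounts proportional to $\varepsilon a(i)$. We enlarge $\Delta$ slightly, so that a cover by $p$ disks is forced to open small holes. These holes must fit into slits of the polygon, and the height at which a hole appears measures a difference $a(i)-a(j)$.

### 3.2. Sliding the lines

Let $T$ be a lattice triangle with nodes $v_1,v_2,v_3$ and centroid $o$. The unit vectors $\nu_m=v_m-o$ add up to zero. For a displacement $u$ of the nodes, define the *expansion*

$$e_T(u)=\sum_{m=1}^3\nu_m\cdot u(v_m).$$

The displaced triangle has area

$$\tfrac A2+\tfrac{\sqrt3}2e_T(u)+O(\max|u|^2).\tag{4}$$

Sliding all nodes of a lattice line by one vector along that line produces no expansion. If $T$ has an edge on the line, two terms cancel. If it has only the node $v_m$ on the line, then $\nu_m$ is perpendicular to the line. Consequently

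$$u^a(i,j)=\varepsilon\big[a(i)f_++a(j)f_--a(j-i)f_0\big]$$

has $e_T(u^a)=0$ for every $T$. Its vertical component is $\varepsilon(a(i)-a(j))$. If $a(i)=a(N-i)$ for all $i$, then $u^a$ is parallel to $f_0$ on the side $i=j$, to $f_+$ on the side $i=0$, and to $f_-$ on the side $j=N$. In other words, it is tangent to $\partial\Delta^+$.

For every rule $(I,k,S)$ and every $i\in I$, *mark* the edge from $v(i,j)$ to $v(i,j+1)$, where $j=i+k$. The two triangles on this edge are also called marked, and all their nodes are inner. One of them has $v(i,j)$ as its lowest point, and we call it the *reading* triangle. The other has $v(i,j+1)$ as its highest point.

Let $\mu(i,j)$ be the number of marked edges between $v(i,i)$ and $v(i,j)$, and put

$$u^0(i,j)=\delta\,\mu(i,j)f_+ .$$

Then $e_T(u^0)=\delta$ if $T$ is marked, and $e_T(u^0)=0$ otherwise. The numbers $\mu$ are bounded by a constant. For a given rule, $\mu(i,i+k)$ is the same for all $i\in I$.

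Let $v$ be a rim node other than a corner of $\Delta^+$, and let $\nu_v$ be the outward unit normal of its side. We call $v-\nu_v\in\partial\Delta$ the *junction* of $v$. It is the centroid of a lattice triangle, and it is a corner of $\Delta$ when $v$ is adjacent to a corner of $\Delta^+$. Put $\beta_v=\nu_v\cdot u^0(v)$. This equals $\delta\mu(i,N)$ on the side $j=N$ and vanishes on the other sides. If $E$ edges are marked, then

$$\sum_v\beta_v=\delta E.\tag{5}$$

### 3.3. The polygon

We obtain $P$ from $\Delta$ in four steps.

1. *Steps in the boundary.* For each $v$ with $\beta_v>0$, push outward by $\beta_v$ the part of the side within $\sqrt3/2$ of the junction of $v$. The numbers $\beta_v$ are constant on a bounded number of runs, so this adds boundedly many vertices.

2. *Slits.* Consider a rule $(I,k,S)$, and write $\mu=\mu(i,i+k)$ for $i\in I$. The centroids of its reading triangles span a horizontal segment $[x_1,x_2]\times\{y\}$. For each $\alpha\in S$, remove the open rectangle
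$$\big(x_1-\tfrac34,\ x_2+\tfrac34\big)\times\big(y+\delta\mu+\varepsilon\alpha,\ y+\delta\mu+\varepsilon\alpha+\delta\big).$$
Do the same for the centroids of its other marked triangles, using all integers $\alpha\in[-2B,2B]$. The slits have disjoint closures.

3. *Corridors.* For each slit, take the lattice line of direction $f_+$ with index $i=\min I$, and shift it right by $1/10$. The shifted line crosses the slit. Cut a corridor of width $\varepsilon$ downward along it, from the slit to the first other slit or to the exterior. If the slits are treated from the lowest upward, each cut joins one hole to the outer boundary. The region is therefore a simple polygon again. The corridors stay at least 0.4 away from all centroids.

4. *Fences.* On each side, move $F_0$ inward by $\gamma$ and thicken it to a rectangle of width $\varepsilon$. Add also the rectangle between $F_1$ and $F_2$, moved inward by $2\gamma$. Join the first rectangle to $\Delta$, and the second to the first, by perpendicular bridges of width $\varepsilon$. Measured along the side from a corner, these bridges are at positions $\sqrt3/2$ and $\sqrt3$, respectively.

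The result is a simple polygon with a bounded number of vertices. Every point of $X$ is within $O(\gamma)$ of it. Its coordinates are algebraic, and we round them in §3.6.

### 3.4. From a solution to a cover

**ASSERTION 4.** *If the system has a solution, then $p$ disks of radius $1+N\varepsilon^2$ cover $P$. Their centers lie in $P$, at distance at least $1/20$ from its boundary.*

*Proof.* Take a solution with $|a|\le B$. By changing unconstrained entries we may assume that $a(0)=a(1)=a(2)=0$ and $a(i)=a(N-i)$. Put $u=u^0+u^a$, so that $|u|=O(\varepsilon)$. As centers take $v+u(v)$ for the inner nodes $v$, and the guards moved inward by $2\gamma$. These points lie in $P$ as claimed.

The guards cover the outer rectangles. On each shifted $F_0$ the chords overlap by $\Omega(\gamma)$, and $\varepsilon=o(\gamma)$, so the thin rectangles are covered as well. Each bridge lies inside one disk.

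Consider the rest of $P$. A point farther than $1/10$ from all centroids is within $1-\Omega(1)$ of an inner node, and so it is covered. The inner nodes nearest to the corners of $\Delta$ do not move, and they cover $P$ near those corners.

It remains to exclude an uncovered point $o+\zeta\in P$ with $|\zeta|\le1/10$, where $o$ is the centroid of a triangle $T$ having at least two inner nodes. Write $u_m=u(v_m)$. Expanding the squared distance shows that, for each inner node $v_m$ of $T$,

$$\nu_m\cdot\zeta<\nu_m\cdot u_m+\tfrac12|\zeta-u_m|^2-N\varepsilon^2.\tag{6}$$

If $v_m$ is a rim node, then $o$ is its junction. Since $o+\zeta\in P$ and $u^a$ is tangential, we then have $\nu_m\cdot\zeta\le\beta_{v_m}=\nu_m\cdot u_m$.

As $\max_m\nu_m\cdot\zeta\ge|\zeta|/2$, these inequalities give $|\zeta|=O(\varepsilon)$. For large $N$, (6) now yields $\nu_m\cdot\zeta<\nu_m\cdot u_m$. Adding the three inequalities gives $e_T(u)>0$, so $T$ is marked.

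Suppose that $T$ is the reading triangle with lowest node $v_1=v(i,j)$. Then $\nu_1=(0,-1)$. The first inequality, and the sum of the other two, show that the ordinate of $\zeta$ lies in

$$\delta\mu(i,j)+\varepsilon\big(a(i)-a(j)\big)+(0,\delta).$$

So the point lies in a slit. For the other marked triangle we obtain the same interval with $a(j+1)$ in place of $a(j)$, and the point again lies in a slit. This contradicts $o+\zeta\in P$. ∎

### 3.5. From a cover to a solution

**ASSERTION 5.** *Let $D$ be a sufficiently large constant. If $p$ disks of radius $r=1+5N\varepsilon^2$ cover $P$, then the system has a solution.*

*Proof.* The concentric disks of radius $1+N^{-40}$ cover $X$. By Theorem 2 there is a center $y(v)=v+o(1)$ for each inner node $v$, and the other centers are farther than $5/4$ from $\Delta$. The fences have now served their purpose. They are not used again, so their slack $\gamma$ does not enter the finer estimates below.

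*Step 1: points for the rim nodes.* Put $y(v)=v$ at the corners of $\Delta^+$ and at the rim nodes adjacent to them. Let $v$ be any other rim node. Within $1/10$ of its junction, $\partial P$ is a segment. Exactly two disks meet this segment, namely those of the two inner neighbors of $v$, and each contains one end of it. So some point $z_v$ of the segment lies in both, and it is within $o(1)$ of the junction. Put $y(v)=z_v+\nu_v$. For a rim node adjacent to a corner, let $z_v$ be its junction, so that the same formula holds.

Write $u(v)=y(v)-v$ and $U=\max(\varepsilon,\max_v|u(v)|)$. Then $U=o(1)$, and $\nu_v\cdot u(v)=\beta_v$ on the rim.

*Step 2: enclosing disks.* We claim that each displaced triangle $y(T)$ lies in a disk of radius $R_T$, where

$$R_T=r\ \text{ if $T$ is unmarked},\qquad R_T=1+\delta/3+O^*(\varepsilon U)\ \text{ if $T$ is marked}.\tag{7}$$

The three corner triangles have not moved. A triangle with exactly one rim node $v$ lies within $r$ of $z_v$. A triangle with an inner node $v'$ and two rim nodes on a side with normal $\nu$ lies within $r$ of $y(v')+\nu$. A triangle with an inner node and two rim nodes on different sides lies within $r$ of a corner of $\Delta$.

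Now let all nodes of $T$ be inner. Let $q$ and $R$ be the circumcenter and circumradius of $y(T)$, and suppose that $R>r$. Let $\nu_m'=\nu_m+O(U)$ be the unit vectors from $q$ to the three centers. The open triangle

$$H_T=\{z:\ \nu_m'\cdot(z-q)<R-r,\ m=1,2,3\}$$

misses the three disks. It lies within $o(1)$ of the centroid of $T$, so it misses all other disks too. It is therefore disjoint from $P$. Hence $T$ is marked and $H_T$ lies in a single slit. The vertical extent of $H_T$ is $3(R-r)(1+O(U))$, and this is at most $\delta$. This proves (7).

*Step 3: the area has no slack.* The areas of the triangles $y(T)$ add up to the area enclosed by the displaced rim. This region consists of $\Delta^+$ and of trapezoids with parallel sides $\beta_v$ and widths $\sqrt3+O(U)$. By (5), its area is

$$N^2A/2+\sqrt3\,\delta E+O^*(\varepsilon U).$$

There are $2E$ marked triangles, and $2A/3=\sqrt3$. So (7) shows that $\sum_TAR_T^2/2$ is given by the same expression. By (T), each triangle has area at most $AR_T^2/2$. Therefore

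$$\operatorname{area}y(T)=AR_T^2/2-O^*(\varepsilon U)\qquad\text{for every }T.\tag{8}$$

By (T) again, all sides are $\sqrt3+O^*(\sqrt{\varepsilon U})$. Then (P) gives $U=O^*(\sqrt{\varepsilon U})$, that is, $U=O^*(\varepsilon)$. Comparing (8) with (4), we obtain

$$e_T(u-u^0)=O^*(\varepsilon^2)\qquad\text{for every }T.\tag{9}$$

*Step 4: recovering a sequence.* Let $W(i,j)$ be the vertical component of $(u-u^0)/\varepsilon$ at $v(i,j)$. Subtract the relations (9) for the two triangles on the horizontal edge from $v(i,j)$ to $v(i+1,j+1)$, where $i<j<N$. The horizontal components cancel, leaving

$$W(i,j+1)+W(i+1,j)-W(i,j)-W(i+1,j+1)=O^*(\varepsilon).$$

Sum these relations over the index rectangle $[i,j]\times[j,N]$, and use $W(j,j)=0$. With $\tilde a(i)=W(i,N)$, the result is

$$W(i,j)=\tilde a(i)-\tilde a(j)+O^*(\varepsilon).\tag{10}$$

Consider a rule $(I,k,S)$, an index $i\in I$, and the reading triangle $T$ at $v(i,j)$, where $j=i+k$. By (8) its circumradius is at least $1+\delta/3-O^*(\varepsilon^2)$. So $H_T$ is nonempty and has vertical extent $\delta-O^*(\varepsilon^2)$. It lies in the slit of some $\alpha\in S$, and its bottom is within $O^*(\varepsilon^2)$ of the bottom of that slit.

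The lower side of $H_T$ lies on a tangent to the disk about $y(v(i,j))$, contains the point of tangency, and has slope and length $O^*(\varepsilon)$. Its height therefore differs from that of the top of the disk by $O^*(\varepsilon^2)$. The centroid of $T$ is exactly one unit above $v(i,j)$, so $W(i,j)=\alpha+O^*(\varepsilon)$.

By (10), the real sequence $\tilde a$ satisfies every constraint up to an error $O^*(\varepsilon)$. Choose $D$ so that this error is less than $1/(10N)$. Form the graph that joins $i$ to $i+k$ for every constraint. In each component, subtract a constant from $\tilde a$ so that one entry becomes zero. Every entry is then within $1/10$ of an integer, and rounding gives a solution. ∎

### 3.6. Proof of Theorem 1

Nonadjacent edges of $P$ are $\Omega(\varepsilon)$ apart. Move each vertex by at most $\varepsilon^3$ to a rational point with $O(\log N)$ bits. This takes time polynomial in $\log N$. The polygon stays simple and changes by at most $\varepsilon^3$ in Hausdorff distance.

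If the system is solvable, Assertion 4 gives a cover of radius $1+2N\varepsilon^2$ with centers in the polygon. If it is not, Assertion 5 gives $r_p>1+4N\varepsilon^2$, wherever the centers lie. Scale by $1/(1+2N\varepsilon^2)$. Since $p\ge N$, the two cases become $r_p\le1$ and $r_p>1+p^{-2D}$. Assertion 3 now gives hardness, with $C=2D$.

For membership in NEXP, guess $p$ centers on a grid of spacing $p^{-C}/2$, within distance 2 of the bounding box of $P$. Accept if they cover $P$ with radius $1+p^{-C}$. It suffices to check the vertices of the intersections of their Voronoi regions with the triangles of a triangulation of $P$. This takes time polynomial in $p$ and the input length. ∎

## Appendix A. Proof of Assertion 1

The function $\chi$ satisfies $\chi''\le-2$ on $(-1,1)$. Also

$$g'(h)=\frac{3/2-2h^2}{\sqrt{1-h^2}},\qquad g''(h)=\frac{h(2h^2-5/2)}{(1-h^2)^{3/2}},$$

so $g$ is concave on $[0,1]$ and convex on $[-1,0]$. The weights satisfy

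$$\sqrt{13}\,\lambda_0=1-c=\lambda_2-\lambda_1 .$$

We repeatedly bound a concave function by one of its tangents.

(a) On $[-1-s_0,\,1-s_2]$ the function $V$ is strongly concave. At the interior point $h=\frac12-2t$, the three arguments of $\chi$ are $-t$, $-\frac12$ and $\frac12$. There

$$V=\sqrt3\,(\lambda_0/2+\lambda_1+\lambda_2)=A,\qquad V'=\tfrac2{\sqrt3}(\sqrt{13}\lambda_0+\lambda_1-\lambda_2)=0 .$$

To the right of this interval, $V\le2(\lambda_0+\lambda_1)<1$. To the left, $V=\lambda_2\chi(x)+\lambda_1\chi(1-x)$ with $x=h+s_2<1$. For $x\le0$ this is at most $9/4$. On $[0,1]$ the expression is concave, with value $2.5148\ldots$ and derivative $-0.004\ldots$ at $x=1/4$. So it is less than 2.52, whereas $A=2.598\ldots$.

(b) The function $G$ is strongly concave on each of the intervals $[0,1-s_1]$, $[1-s_1,1-s_0]$ and $[1-s_0,1]$. On the middle one,

$$G(\tfrac12)=\tfrac{\sqrt3}4-\tfrac\pi6+\sqrt3\,(c+\lambda_0/2)=2\kappa,\qquad G'(\tfrac12)=\tfrac2{\sqrt3}(1-c-\sqrt{13}\lambda_0)=0 .$$

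On the first, $G(0.1)=0.258\ldots$ and $G'(0.1)=0.114\ldots$, so $G<0.28$. On the last, $G(0.8)=0.313\ldots$ and $G'(0.8)=0.022\ldots$, so $G<0.32$. Both bounds are below $2\kappa$.

(c) Since $g(0)=-\pi/4$ and $g(-1)=-\pi/2$, convexity gives $g(h)\le-\frac\pi4(1+|h|)$ on $[-1,0]$. On $[1-s_2,0]$ the term of $V$ with $\lambda_2$ vanishes, and the tangent at $h=0$ gives $\lambda_1\chi(h+s_1)\le0.304+0.685|h|$. Therefore

$$G\le-\pi/4+2c+2\lambda_0+0.304<0.27 .$$

(d) The function $V$ is concave on $[-1,1-s_2]$, with $V(-1)=2.22704\ldots$ and $V'(-1)=-2.565\ldots$. ∎

## Appendix B. Proof of Assertion 3

By padding, some NEXP-complete language lies in $\mathrm{NTIME}(2^{O(n)})$. Fix one. For an input string $x$, let $m$ be the integer with binary expansion $1x$. There are constants $d,d'$ and a fixed deterministic one-tape machine with the following properties. The string $x$ is in the language exactly when the machine accepts $m$ tally marks followed by some witness of length $m^d$. The input and the computation need fewer than $K-1$ cells and steps, where $K=m^{d'}$. The machine never moves left of its first cell, and on accepting it returns there and stays.

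Write $K$ successive configurations one after another. Each consists of $K-1$ cell symbols, one of which also carries the head and the state, followed by a separator. Put one more separator in front, at position 0. The symbol at position $s+K$ is then a fixed function of those at $s-1$, $s$ and $s+1$.

Let $w_s$ be the triple of symbols centered at $s$, for $1\le s\le L=K^2$, completing the last triple arbitrarily. Identify the possible triples with $\Sigma=\{0,\dots,q-1\}$. A word $w$ describes an accepting computation exactly when the following conditions hold.

- Consecutive triples overlap consistently.
- The middle symbol of $w_{s+K}$ is the one determined by $w_s$.
- The front separator and the first configuration have the correct form. This restricts the triples on a bounded number of intervals.
- The first cell of the last configuration carries the accepting state.

These amount to a bounded number of conditions of the form "$(w_s,w_{s+k})\in Q$ for all $s\in J$", where $k\in\{1,K\}$, $J$ is an interval and $Q\subseteq\Sigma^2$.

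Now let $N\ge10L$, and write $a_1(s)=a(2+s)$, $a_2(s)=a(2+L+s)$ and $a_3(s)=a(2+2L+s)$. Impose $a_3(s)-a_3(s+1)=0$ for $1\le s<L$, and

$$a_1(s)-a_3(s)\in q\Sigma,\qquad a_2(s)-a_3(s)\in-\Sigma,\qquad a_1(s)-a_2(s)\in(q+1)\Sigma$$

for $1\le s\le L$. Up to a common additive constant, these rules say precisely that $a_3(s)=0$, $a_1(s)=qw_s$ and $a_2(s)=-w_s$ for some word $w$. A condition $(J,k,Q)$ then becomes the rule

$$a_1(s)-a_2(s+k)\in\{q\alpha+\alpha':(\alpha,\alpha')\in Q\}\qquad(s\in J).$$

We may take $B=q^2$.

Finally, subdivide the intervals at one another's endpoints. If several rules share both $I$ and $k$, replace them by one rule whose set is the intersection of theirs. The number of rules remains bounded, and the construction takes time polynomial in the length of $x$. ∎
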